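\documentclass[a4paper,11pt]{article}
\usepackage[scale={0.8,0.9},centering,includeheadfoot]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Squaring the error of Krylov samplers for massive Gaussian random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a precision matrix is the identity plus a positive semidefinite matrix of trace at most $\tau$, the Krylov sampler has a dimension-independent error of order $(\tau/m)^m$ after $m$ matrix-vector products. This rate was given by Simpson, Turner, Strickland and Pettitt for log-Gaussian Cox processes. We construct a sampler that uses the same number of products and has error at most $((1+o(1))\tau/(2m))^{2m}$, in both total variation and Wasserstein distance and uniformly in the dimension. No adaptive randomised method can guarantee a total variation error below $((1-o(1))\tau/(4m))^{2m}$. At high accuracy the new sampler therefore uses an asymptotically optimal number of products, which is half of what the Krylov sampler needs. The construction reduces sampling to the evaluation of one quadratic form. It also gives the optimal exponent for spectra of Mat\'ern type and the exact optimal geometric rate for precision matrices with a fixed condition number.
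\end{abstract}

\paragraph{Keywords:} Gaussian sampling; Lanczos algorithm; Gauss quadrature; Super-geometric convergence; Query complexity; Log-Gaussian Cox process.

\section{Introduction}

Many algorithms for Bayesian computation spend most of their time drawing Gaussian vectors whose precision matrix $A$ is too large to factorise. If products with $A$ are cheap, the usual remedy is the Krylov sampler, which draws $z\sim N(0,I)$ and approximates $A^{-1/2}z$ by the Lanczos method \citep{Aune,Chow}. Its cost is governed by the number $m$ of matrix-vector products, and the basic question is how quickly the error can be made to fall with $m$.

\citet{Simpson} showed that the answer need not depend on the dimension. Their main result (their Theorem 2) concerns an MCMC proposal for log-Gaussian Cox processes. After preconditioning, the precision matrix is a perturbation of the identity whose trace stays bounded as the lattice is refined, and the error of the Krylov sampler obeys a bound of the form $C(C'/m)^m$ on every lattice. The rate is inherited from the conjugate gradient method for compact perturbations of the identity \citep{Winther,Axelsson}, a theory that has since been developed further by \citet{Herzog}.

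Later work shows that little can be gained from a better approximation to $A^{-1/2}z$. \citet{Schweitzer} proved that the Lanczos error is within a factor, depending only on the condition number $\kappa$, of the smallest error attainable in the Krylov subspace, and \citet{ChenPersson} found the best such factor. For general sampling algorithms, \citet{Chewi} gave a polynomial sampler that reaches total variation error $\epsilon$ in dimension $n$ with $\mathcal{O}(\sqrt\kappa\log(n/\epsilon))$ products. Their lower bounds were strengthened by \citet{Zhou}, who showed that this is optimal up to a constant factor over a wide range of parameters. These complexity results take no account of the trace, and they leave the constant in the exponent of the error undetermined.

A sampler, however, only has to produce the right distribution. In this paper we use that freedom to replace the error of the Krylov sampler by essentially its \emph{square}. It is classical that Lanczos approximations to quadratic forms converge twice as fast as Lanczos approximations to vectors \citep{Golub}. We show that one quadratic form is all that needs to be computed accurately: its value can be used to choose a random scalar that removes the error from the law of a crude sample. This improves the rate $m^{-m}e^{\mathcal{O}(m)}$ to $m^{-2m}e^{\mathcal{O}(m)}$, and we prove that no method based on $m$ products can improve it again.

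Section \ref{sec:example} introduces the running example and the measures of error. In Section \ref{sec:krylov} we sharpen the analysis of the Krylov sampler and show that its rate is $m^{-m}e^{\mathcal{O}(m)}$ even in distribution. The new sampler is built in Section \ref{sec:new}. Section \ref{sec:optimal} contains the main result, Theorem \ref{thm:main}, together with its counterparts for smooth fields, large traces and general precision matrices. Section \ref{sec:conclusion} discusses what remains open, and the proofs are collected in the appendices. Arithmetic is exact throughout.

\section{Motivating example: Proposals for a log-Gaussian Cox process}\label{sec:example}

Consider a log-Gaussian Cox process on the torus $W=[0,1]^d$ whose log-intensity $x(\cdot)$ is a continuous stationary Gaussian field with variance $\sigma^2$. On a regular lattice with $n$ cells, the prior precision matrix $Q$ is block circulant and the Fisher information is $H=n^{-1}\diag(e^{x_1},\dots,e^{x_n})$. The noise in the simplified manifold MALA proposal of \citet{Girolami} has law $N(0,(Q+H)^{-1})$. As in \citet{Simpson}, we write it as $Q^{-1/2}u$, where
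\begin{equation}\label{target}
u\sim\pi_K=N(0,A^{-1}),\qquad A=I+K,\qquad K=Q^{-1/2}HQ^{-1/2}.
\end{equation}
Those authors also allow a multiple of the identity to be added to the preconditioner $Q$. This does not change the proposal, and we set the multiple to zero, as they do in their experiments. A product with $K$ costs four fast Fourier transforms, and
\[
\tr K=\frac{\sigma^2}{n}\sum_{i=1}^ne^{x_i}\longrightarrow\sigma^2\int_We^{x}
\]
as the lattice is refined.

We therefore study \eqref{target} for an arbitrary symmetric $K\succeq0$, of any dimension, with $\tr K\le\tau$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. A \emph{sampler with budget $m$} is a measurable randomised procedure that is given $n$ and $\tau$, computes at most $m$ adaptively chosen products $Kv$, and returns a vector.

We use two distances between laws, and we write a random vector in place of its law where convenient. The total variation distance $\TV(\hat u,\pi_K)$ is the smallest value of $\Pr(\hat u\ne u)$ over all couplings of $\hat u$ with an exact sample $u$. It is unchanged by the map $u\mapsto Q^{-1/2}u$. The Wasserstein distance $W_1(\hat u,\pi_K)$ is the smallest value of $\E\norm{\hat u-u}$, where $\norm{\cdot}$ is the unnormalised Euclidean norm used by \citet{Simpson}. Our upper bounds hold for $\dist=\max\{\TV,W_1\}$. The best possible total variation guarantee is
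\[
\mathcal{E}_m(\tau)=\inf_{\text{samplers with budget }m}\ \sup_{n}\ \sup_{K\succeq0,\ \tr K\le\tau}\TV(\hat u,\pi_K).
\]
Rates will be expressed through the increasing function
\[
\rho(a)=\frac{\sqrt{1+a}-1}{\sqrt{1+a}+1}\le\min\left\{\frac a4,\ e^{-2/\sqrt{1+a}}\right\}.
\]
It satisfies $\rho+1/\rho=2+4/a$. Moreover $\rho(a)\sim a/4$ as $a\to0$, and $-\log\rho(a)\sim2/\sqrt a$ as $a\to\infty$.

\section{The rate of convergence of the Krylov sampler}\label{sec:krylov}

Starting from $v_1=z/\norm z$, the Lanczos process uses $k$ products to find a matrix $V_k=[v_1,\dots,v_k]$ with orthonormal columns and a tridiagonal matrix $T_k=V_k^TKV_k$, with off-diagonal entries $\beta_1,\dots,\beta_{k-1}$, such that $KV_k=V_kT_k+\beta_kv_{k+1}e_k^T$. If some $\beta_j$ vanishes, we stop and put $V_k=V_j$ and $T_k=T_j$ for all $k\ge j$. The Krylov sample and the conjugate gradient residual are
\[
u_k=\norm z V_k(I+T_k)^{-1/2}e_1,\qquad r_k=z-\norm zAV_k(I+T_k)^{-1}e_1 .
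\]
Since $A\succeq I$, Theorem 1 of \citet{Simpson} gives $\norm{A^{-1/2}z-u_k}\le\norm{r_k}$.

The following proposition says that the familiar Chebyshev rate holds with a condition number $1+a_j$ that falls to one as the iteration proceeds. The bound involves $\norm{Kz}$, whose mean square is at most $\tau^2$, and not $\norm z$, which grows like $\sqrt n$.

\begin{proposition}\label{prop:residual}
For every $K\succeq0$, every $z\neq0$ and every $j\ge1$,
\[
\norm{r_{j+2}}\le\tfrac12\lambda_1\norm{Kz}\,\rho(a_j)^j,\qquad
a_j=\min\left\{\frac{2\tr K}{j},\ 4(\lambda_1\cdots\lambda_j)^{1/j}\right\}.
\]
\end{proposition}

In particular $\rho(a_j)^j\le(\tau/(2j))^j$. Unlike this last expression, $\rho(a_j)^j$ starts to decay as soon as $j$ is large compared with $\tau^{1/3}$. That threshold is known for quadratic minimisation from the work of \citet{Liu}.

One might hope that the errors of the Krylov sampler cancel on average, so that its law converges faster than its individual samples. In the worst case this does not happen.

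\begin{proposition}\label{prop:krylov}
For every $\tau>0$ and $m\ge1$ there is a $K\succeq0$ with $\tr K=\tau$ such that, when $z\sim N(0,I)$,
\[
\TV(u_m,\pi_K)\ge\frac{e^{-\tau/2}}{32}\left(\frac{\tau}{87m}\right)^m.
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:krylov}. They show that a better exponent requires a different algorithm.

\section{Squaring the error: A quadrature approach}\label{sec:new}

We need two standard facts about Gauss quadrature \citep{Golub}. The first is that $z^Tf(K)z=\norm z^2e_1^Tf(T_k)e_1$ for every polynomial $f$ of degree at most $2k-1$. The second, which follows from $V_k^Tr_k=0$, is that
\begin{equation}\label{gauss}
z^TA^{-1}z-\norm z^2e_1^T(I+T_k)^{-1}e_1=r_k^TA^{-1}r_k\le\norm{r_k}^2 .
\end{equation}
Our aim is to transfer this squared residual from a scalar to the law of a random vector.

\subsection{Correcting a covariance with one quadratic form}

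Let $z$ and $z'$ be independent standard normal vectors. For each fixed $s\in[0,1]$, the vector
\[
y_s=\sqrt s\,z+\sqrt{1-s}\,z'
\]
is again standard normal. This is the Ornstein--Uhlenbeck, or preconditioned Crank--Nicolson, move \citep{Cotter}. If we tend to choose a larger $s$ when $z^TRz$ is large, then more of $z$ survives when it points in a direction favoured by $R$, and the variance in that direction rises. A suitable rule reproduces the whole of the law $N(0,I+R)$. With $P_j$ the Legendre polynomials, normalised by $P_j(1)=1$, define
\begin{equation}\label{w}
w(s,q)=\sum_{j=0}^\infty\frac{(2j+1)!}{(j!)^3}\left(\frac q2\right)^jP_j(2s-1),\qquad0\le s\le1.
\end{equation}
We write $[q]$ for the point of $[-1/5,1/5]$ nearest to $q$.

\begin{proposition}\label{prop:correct}
If $|q|\le1/5$, then $w(\cdot,q)$ is a probability density on $[0,1]$ that is bounded by $2$. Let $R$ be symmetric with trace norm $\norm R_1\le\delta\le1/24$, and let $\tilde q$ be any measurable function of $z$. Given $(z,z')$, draw $S$ from the density $w(\cdot,[\tilde q])$. Then
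\[
\dist\big(y_S,N(0,I+R)\big)\le6\left(\E(\tilde q-z^TRz)^2\right)^{1/2}+3e^{-1/(40\delta)}.
\]
\end{proposition}

The proof is in Appendix \ref{app:sampler}. The last term is exponentially small in $1/\delta$, so to reach an error $\epsilon$ we only need $\norm R_1$ to be of order $1/\log(1/\epsilon)$. A polynomial of low degree achieves this.

\subsection{The quadrature sampler}

Let $\kappa>1$ be a known bound on $\norm A$. The choice $\kappa=1+\tau$ is always valid. Put
\[
g(\lambda)=\sqrt{\frac{\kappa-\lambda}{1+\lambda}},\qquad G(\lambda)=\frac{g(\lambda)-\sqrt\kappa}{\lambda}.
\]
Let $G_{\ell-1}$ be the Chebyshev series of $G$ on $[0,\kappa-1]$, truncated after degree $\ell-1$, and define
\begin{equation}\label{phi}
p(\lambda)=\sqrt\kappa+\lambda G_{\ell-1}(\lambda),\qquad
\phi(\lambda)=g(\lambda)^2-p(\lambda)^2=\frac{1+\kappa}{1+\lambda}-1-p(\lambda)^2 .
\end{equation}
The target covariance then splits as
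\begin{equation}\label{split}
(1+\kappa)A^{-1}=p(K)^2+\big(I+\phi(K)\big).
\end{equation}
A Gaussian vector with covariance $p(K)^2$ can be drawn exactly with $\ell$ products. The second term is close to the identity and is handled by Proposition \ref{prop:correct}. This gives Algorithm \ref{alg}.

\begin{algorithm}[htbp]
\hrule\vspace{6pt}
\KwIn{A routine for $v\mapsto Kv$, the bound $\kappa$, and integers $k>\ell\ge1$.}
\KwOut{An approximate sample $\hat u$ from $N(0,(I+K)^{-1})$.}
\vspace{6pt}\hrule\vspace{6pt}
Draw independent $z,z',z''\sim N(0,I)$\;
Run $k$ Lanczos steps from $z$, keeping only $T_k$\;
Set $\tilde q=\norm z^2e_1^T\phi(T_k)e_1$\;
Draw $S\in[0,1]$ from the density $w(\cdot,[\tilde q])$ by rejection from the uniform distribution\;
Set $\hat u=(1+\kappa)^{-1/2}\big(\sqrt S\,z+\sqrt{1-S}\,z'+p(K)z''\big)$\;
\vspace{6pt}\hrule\vspace{6pt}
\caption{The quadrature sampler. It uses $k+\ell$ products. The Lanczos basis is discarded and $p(K)z''$ is computed by the Chebyshev recurrence, so only $\mathcal{O}(1)$ vectors of length $n$ are stored.\label{alg}}
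\end{algorithm}

\begin{theorem}\label{thm:square}
Let $K\succeq0$ satisfy $\tr K\le\tau$ and $\norm{I+K}\le\kappa$, let $0<\epsilon<1$, and suppose that
\begin{equation}\label{ell}
k>\ell\ge\max\left\{1,\ \sqrt\kappa\,\log\!\big(1440\,\kappa^{3/2}\tau\log(3/\epsilon)\big)\right\}.
\end{equation}
Then the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{instance}
\dist(\hat u,\pi_K)\le6(1+\kappa)\left(\E(r_k^TA^{-1}r_k)^2\right)^{1/2}+\epsilon .
\end{equation}
In particular, if $k\ge3$ and $a_j$ is as in Proposition \ref{prop:residual}, then
\begin{equation}\label{apriori}
\dist(\hat u,\pi_K)\le3(1+\kappa)\,\tau^4\rho(a_{k-2})^{2(k-2)}+\epsilon .
\end{equation}
\end{theorem}

The proof is also in Appendix \ref{app:sampler}. The error of the Krylov sampler is controlled by $\norm{r_k}$, whereas \eqref{instance} is controlled by $\norm{r_k}^2$, for each individual matrix $K$. The price is $\ell$ further products, and $\ell$ grows only like $\log\log(1/\epsilon)$.

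\section{Can any sampler do better?}\label{sec:optimal}

Our lower bounds use a construction of \citet{Zhou}, in which the sampler cannot learn the determinant of a random orthogonal matrix. The family of matrices, the indistinguishability argument and the radial test function are all theirs. Their bounds are stated for $\kappa\ge4$ and with a loose constant in the exponent. We need the exact rate, and we need it as $\kappa\to1$, so we evaluate the separation in closed form.

\begin{proposition}\label{prop:lower}
Let $m\ge1$, $N=2m+1$ and $a>0$. Let $O$ be a Haar distributed $N\times N$ orthogonal matrix and let $K_O=\frac a4(2I-O-O^T)$, so that $0\preceq K_O\preceq aI$. If a sampler with budget $m$ has output law $\mu_O$ on input $K_O$, then
\[
\E\,\TV(\mu_O,\pi_{K_O})\ge\frac{\rho(a)^{N}}{2N+2}.
\]
\end{proposition}

This is proved in Appendix \ref{app:lower}. Its exponent matches that of Theorem \ref{thm:square}, which leads to our main result.

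\begin{theorem}\label{thm:main}
Fix $\tau>0$. As $m\to\infty$,
\[
\left(\frac{(1-o(1))\,\tau}{4m}\right)^{2m}\le\mathcal{E}_m(\tau)\le\left(\frac{(1+o(1))\,\tau}{2m}\right)^{2m}.
\]
The upper bound is attained by Algorithm \ref{alg} with $k+\ell=m$, in $W_1$ as well as in total variation, uniformly over $n$ and $K$. Consequently, the smallest budget $m^*(\tau,\epsilon)$ with $\mathcal{E}_m(\tau)\le\epsilon$ satisfies
\[
m^*(\tau,\epsilon)=\left(\frac12+o(1)\right)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad\text{as }\epsilon\to0.
\]
\end{theorem}

By Proposition \ref{prop:krylov}, the Krylov sampler needs $(2-o(1))\,m^*(\tau,\epsilon)$ products or more to give the same guarantee. The proofs of Theorem \ref{thm:main} and of the next three theorems are in Appendix \ref{app:main}.

\subsection{Running example: Smooth fields and large point patterns}

For the log-Gaussian Cox process, Theorem \ref{thm:main} applies on every lattice, and the work on vectors is $\mathcal{O}(mn\log n)$. The rate improves further if the field is smooth. For a Mat\'ern field with smoothness $\nu>0$, the Fourier coefficients $\hat c(\omega)$ of the covariance function, in decreasing order, are $\mathcal{O}(i^{-\gamma})$ with $\gamma=1+2\nu/d$. On any regular lattice, $n^{-1}Q^{-1}=\sum_\omega\hat c(\omega)\psi_\omega\psi_\omega^*$ for unit vectors $\psi_\omega$. Deleting the $i$ largest terms leaves a positive semidefinite matrix with trace $\mathcal{O}(i^{1-\gamma})$, so the $2i$th eigenvalue of $n^{-1}Q^{-1}$ is $\mathcal{O}(i^{-\gamma})$. Since $K\preceq(\max_We^x)\,n^{-1}Q^{-1}$, we have $\lambda_i\le ci^{-\gamma}$ with $c$ independent of the lattice.

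\begin{theorem}\label{thm:smooth}
Fix $c>0$ and $\gamma>1$. Over all $K\succeq0$ with $\lambda_i\le ci^{-\gamma}$ for every $i$, the best worst-case total variation error of a sampler with budget $m$ lies between
\[
\left(\frac{(1-o(1))\,c}{4(2m)^\gamma}\right)^{2m}\quad\text{and}\quad\left(\frac{(1+o(1))\,c\,e^\gamma}{m^\gamma}\right)^{2m}.
\]
Algorithm \ref{alg} attains the upper bound, in $W_1$ as well as in total variation.
\end{theorem}

For a planar field with $\nu=1$, for example, the guarantee $m^{-m}e^{\mathcal{O}(m)}$ of \citet{Simpson} becomes $m^{-4m}e^{\mathcal{O}(m)}$.

The trace is proportional to the expected number of points, so it can be large. A bound of the form $(\tau/m)^m$ then says nothing until $m>\tau$. Far fewer products suffice if Algorithm \ref{alg} is preceded by a randomised Nystr\"om preconditioner \citep{Frangella}, at the cost of storing $\mathcal{O}(m)$ vectors.

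\begin{theorem}\label{thm:large}
Let $L=\log(1/\epsilon)$. If $\tau\to\infty$ with $L/\log\tau\to\infty$ and $L/\tau\to0$, then
\[
(1-o(1))\left(\frac{\tau L^2}{16}\right)^{1/3}\le m^*(\tau,\epsilon)\le(1+o(1))\left(\frac{\tau L^2}{8}\right)^{1/3}.
\]
\end{theorem}

\subsection{General precision matrices}

The trace enters \eqref{ell} only through its logarithm, so the quadrature sampler is also useful when nothing but the condition number is known.

\begin{theorem}\label{thm:kappa}
Fix $\kappa>1$, and let $m\to\infty$ with $n\ge2m+1$ and $\log n=o(m)$. Over all $n\times n$ precision matrices with $I\preceq A\preceq\kappa I$, the best worst-case total variation error of a sampler with budget $m$ is
\[
\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(2+o(1))m},
\]
and Algorithm \ref{alg} attains this rate.
\end{theorem}

The classical bound for the Krylov sampler \citep[Theorem 1]{Simpson} has exponent $m$. In this high-accuracy regime, Theorem \ref{thm:kappa} supplies the constant that the results of \citet{Chewi} and \citet{Zhou} leave undetermined.

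\section{Conclusion}\label{sec:conclusion}

At high accuracy, drawing from $N(0,A^{-1})$ costs about as many products as evaluating the scalar $z^TA^{-1}z$ by Gauss quadrature. This doubles the exponent in the dimension-independent rate of \citet{Simpson}, and the doubled exponent is optimal.

Some questions remain. Theorem \ref{thm:main} places the limit points of $m\,\mathcal{E}_m(\tau)^{1/(2m)}$ in $[\tau/4,\tau/2]$, and we have not determined them. The lower bounds concern a hard limit on the number of black-box products. They do not apply to methods that read the entries of $Q$ and $H$, or to methods with an unbounded random running time, such as rejection sampling. The squared rate applies to the noise in an MCMC proposal. Its mean requires a separate linear solve, for which Proposition \ref{prop:residual} is the relevant bound. Finally, the constants in \eqref{ell} are not optimised, and we have not studied rounding error or the accuracy at which the new sampler overtakes the Krylov sampler in practice.

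\appendix

\section{Proofs of Propositions \ref{prop:residual} and \ref{prop:krylov}}\label{app:krylov}

\begin{proof}[Proof of Proposition \ref{prop:residual}]
Put $k=j+2$. We may assume that $\beta_1,\dots,\beta_k>0$, since otherwise $r_k=0$. The Lanczos relation and Cramer's rule give
\[
\norm{r_k}=\norm z\,\beta_k\,|e_k^T(I+T_k)^{-1}e_1|=\frac{\norm z\,\beta_1\cdots\beta_k}{\det(I+T_k)}.
\]
Let $J$ be $T_k$ with its first row and column removed, and let $b$ be the geometric mean of its off-diagonal entries $\beta_2,\dots,\beta_{j+1}$. We have $\norm z\beta_1\le\norm{Kz}$ and $\beta_k=v_{k+1}^T(K-\frac12\lambda_1I)v_k\le\frac12\lambda_1$. Also $\det(I+J)/\det(I+T_k)=e_1^T(I+T_k)^{-1}e_1\le1$. Hence
\begin{equation}\label{rk}
\norm{r_k}\le\tfrac12\lambda_1\norm{Kz}\,\frac{b^j}{\det(I+J)}.
\end{equation}

The eigenvalues of $T_k$ strictly interlace those of $T_{k+1}\succeq0$, so $T_k$ and $J$ are positive definite. Write $J=B^TB$ with $B$ upper bidiagonal, and put $c_{2i-1}=B_{ii}^2$ and $c_{2i}=B_{i,i+1}^2$. Since $J_{i,i+1}=B_{ii}B_{i,i+1}$, we have $c_1\cdots c_{2j}=b^{2j}$. Now
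\[
\det(I+J)=\det\begin{pmatrix}I&-B^T\\B&I\end{pmatrix}.
\]
After interleaving the two blocks of coordinates, the matrix on the right is tridiagonal with unit diagonal, and its $i$th pair of off-diagonal entries has product $-c_i$. Its leading principal minors therefore satisfy $Z_{-1}=Z_0=1$ and $Z_i=Z_{i-1}+c_iZ_{i-2}$, and $\det(I+J)=Z_{2j+1}\ge Z_{2j}$.

Let $t_i=Z_i/Z_{i-1}\ge1$, so that $t_0=1$ and $c_i=t_{i-1}(t_i-1)$. Let $t=Z_{2j}^{1/(2j)}$ be the geometric mean of $t_1,\dots,t_{2j}$. The geometric mean is superadditive, so that of the numbers $t_i-1$ is at most $t-1$. Thus
\[
b^{2j}=\prod_{i=1}^{2j}t_{i-1}(t_i-1)\le\big(t(t-1)\big)^{2j}.
\]
It follows that $t\ge(1+\sqrt{1+4b})/2$, and so $b^j/\det(I+J)\le(b/t^2)^j\le\rho(4b)^j$.

By \eqref{rk}, it remains to show that $4b\le a_j$. Testing $J\succeq0$ on $(1,-1,1,\dots)^T$ gives $2jb\le2\sum_{i=2}^{j+1}\beta_i\le\tr J\le\tr K$. The matrix $[v_2,\dots,v_{j+1}]^TK[v_3,\dots,v_{j+2}]$ is triangular with determinant $b^j$, and its $i$th singular value is at most $\lambda_i$. Hence $b^j\le\lambda_1\cdots\lambda_j$ as well.
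\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:krylov}]
We use a matrix with $m+1$ eigenvalues, as in \citet{Greenbaum} and \citet{ChenPersson}, together with the error formula of \citet{Frommer}. Take $K=\diag(0,h,\dots,mh)$ with $h=2\tau/(m(m+1))$, and number the coordinates from $0$. Almost surely $T_m$ has $m$ distinct positive eigenvalues $\theta_i$, whose sum is at most $\tau$. Then $u_m=f_m(K)z$, where $f_m$ is the polynomial of degree less than $m$ that interpolates
\[
(1+\lambda)^{-1/2}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(1+t+\lambda)}
\]
at the $\theta_i$. Interpolating under the integral shows that $f_m(0)=1-\zeta$, where
\[
\zeta=\frac1\pi\int_0^\infty\prod_{i=1}^m\frac{\theta_i}{1+t+\theta_i}\,\frac{dt}{\sqrt t\,(1+t)}\in(0,1).
\]
Keeping only $t\le1$ gives $\zeta\ge2^{-m-1}e^{-\tau/2}\prod_i\theta_i$.

The polynomial $\chi(\lambda)=\prod_i(\lambda-\theta_i)$ satisfies $\sum_iz_i^2\chi(ih)f(ih)=0$ for every polynomial $f$ of degree less than $m$. Up to scale, the $m$th finite difference is the only functional on these nodes with that property. Hence $z_i^2\chi(ih)=(-1)^i\binom miz_0^2\chi(0)$. Taking the $m$th finite difference of the monic polynomial $\chi$ now gives
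\[
m!\,h^m=z_0^2\,|\chi(0)|\sum_{i=0}^m\binom mi^2z_i^{-2}.
\]
The event that $1\le|z_i|\le2$ for all $i$ has probability at least $4^{-m-1}$, and on it $z_0^2\prod_i\theta_i\ge m!\,(h/4)^m$.

Let $\Phi(v)=\min\{v_0^2/4,1\}$. The zeroth coordinates of $A^{-1/2}z$ and $u_m$ are $z_0$ and $(1-\zeta)z_0$. So $\Phi(A^{-1/2}z)-\Phi(u_m)$ is always nonnegative, and it is at least $z_0^2\zeta/4$ on the event above. Therefore
\[
\TV(u_m,\pi_K)\ge\tfrac1{32}e^{-\tau/2}\,m!\,(h/32)^m .
\]
The result follows from $m!\ge(m/e)^m$, $h\ge\tau/m^2$ and $32e<87$.
\end{proof}

\section{Proofs of Proposition \ref{prop:correct} and Theorem \ref{thm:square}}\label{app:sampler}

\begin{proof}[Proof of Proposition \ref{prop:correct}]
Write $w(s,q)=\sum_jL_j(s)(q/2)^j/j!$, where $L_j(s)=\frac{(2j+1)!}{(j!)^2}P_j(2s-1)$. Orthogonality and the identity $\int_0^1s^jP_j(2s-1)\,ds=(j!)^2/(2j+1)!$ give
\begin{equation}\label{dual}
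\int_0^1s^iL_j(s)\,ds=0\quad(0\le i<j),\qquad\int_0^1s^jL_j(s)\,ds=1.
\end{equation}
Successive values of $(2j+1)!/(j!)^2$ have ratio $2(2j+3)/(j+1)\le6$, and $|P_j|\le1$ on $[-1,1]$. So $|L_j|\le6^j$, and
\begin{equation}\label{wbound}
|w(s,q)-1|\le e^{3|q|}-1,\qquad|\partial_qw(s,q)|\le3e^{3|q|}.
\end{equation}
By \eqref{dual}, $\int_0^1w(s,q)\,ds=1$ for every $q$. Since $e^{3/5}<2$, the first claim follows.

From now on $q=z^TRz$. In an eigenbasis of $R$ we have $|q|/\delta\le\sum_i\alpha_iz_i^2$, with $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Jensen's inequality and $\E e^{z_i^2/4}=\sqrt2$ give
\begin{equation}\label{mgf}
\E e^{6|q|}\le\E e^{|q|/(4\delta)}\le\sqrt2 .
\end{equation}

\emph{An exact identity.} By \eqref{wbound} and \eqref{mgf}, the formula
\[
\mu(B)=\int_0^1\E\big[w(s,q)\,1_B(y_s)\big]\,ds
\]
defines a finite signed measure. We claim that $\mu=N(0,I+R)$. For any polynomial $f$ and real vector $\eta$, we have $\E[f(z)e^{\mathrm i\eta^Tz}]=e^{-\norm\eta^2/2}\,\E f(z+\mathrm i\eta)$. Applying this with $\eta=\sqrt s\,\xi$ and integrating out $z'$ gives
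\[
\E\big[q^je^{\mathrm i\xi^Ty_s}\big]=e^{-\norm\xi^2/2}\,\E\big(q+2\mathrm i\sqrt s\,\xi^TRz-s\,\xi^TR\xi\big)^j .
\]
In the expectation on the right, the odd powers of $\sqrt s$ have coefficients that are odd in $z$, so they vanish. What remains is a polynomial in $s$ of degree at most $j$, in which the coefficient of $s^j$ is $(-\xi^TR\xi)^j$. By \eqref{dual}, integration against $L_j$ extracts this coefficient. The series \eqref{w} is dominated by $e^{3|q|}$, so we may sum term by term:
\[
\int e^{\mathrm i\xi^Ty}\,\mu(dy)=e^{-\norm\xi^2/2}\sum_{j=0}^\infty\frac{(-\xi^TR\xi/2)^j}{j!}=e^{-\xi^T(I+R)\xi/2}.
\]
A finite signed measure is determined by its Fourier transform, which proves the claim.

\emph{The cost of clipping and of using $\tilde q$.} The law of $y_S$ is given by the formula for $\mu$ with $[\tilde q]$ in place of $q$. Let $D_s=w(s,q)-w(s,[\tilde q])$. Passing through $w(s,[q])$, and using \eqref{wbound} and $|[q]-[\tilde q]|\le|q-\tilde q|$, we obtain
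\[
|D_s|\le e^{3|q|}1_{\{|q|>1/5\}}+3e^{3/5}|q-\tilde q|.
\]
Since $1/(4\delta)\ge6$, \eqref{mgf} gives $\E[e^{6|q|}1_{\{|q|>1/5\}}]\le\sqrt2\,e^{6/5-1/(20\delta)}$. Hence, for every $s$,
\[
(\E D_s^2)^{1/2}\le\Delta:=3e^{-1/(40\delta)}+6\left(\E(q-\tilde q)^2\right)^{1/2}.
\]
Let $\Phi$ be either an indicator function or a $1$-Lipschitz function, and let $\bar\Phi$ be its mean under $N(0,I)$. Its variance under $N(0,I)$ is at most one, in the second case by the Gaussian Poincar\'e inequality. Since $\int_0^1D_s\,ds=0$ and each $y_s$ is standard normal, the Cauchy--Schwarz inequality gives
\[
\left|\int\Phi\,d\mu-\E\Phi(y_S)\right|=\left|\int_0^1\E\big[D_s\,(\Phi(y_s)-\bar\Phi)\big]\,ds\right|\le\Delta .
\]
This bounds $\TV$ and, by Kantorovich duality, $W_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
We first bound the trace norm of $R=\phi(K)$. The functions $g$ and $G$ are analytic off $(-\infty,-1]\cup[\kappa,\infty)$. In particular, they are analytic on and inside the ellipse with foci $0$ and $\kappa-1$ that passes through $-1/2$. On this ellipse $|\lambda|\ge1/2$, $|1+\lambda|\ge1/2$ and $|\kappa-\lambda|\le\kappa+1/2$. So $|g|\le\sqrt{3\kappa}$ and $|G|\le6\sqrt\kappa$ there.

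When $[0,\kappa-1]$ is mapped to $[-1,1]$, the ellipse becomes the Bernstein ellipse with parameter $1/\varrho$, where $\varrho=\rho(2\kappa-2)\le e^{-1/\sqrt\kappa}$. An analytic function bounded by $M$ in this ellipse has $i$th Chebyshev coefficient at most $2M\varrho^i$ in modulus \citep[Theorem 8.1]{Trefethen}. Since $(1-\varrho)^{-1}=(1+\sqrt{2\kappa-1})/2\le\sqrt\kappa$, summing over $i\ge\ell$ gives
\[
|g(\lambda)-p(\lambda)|\le\eta\lambda\quad(0\le\lambda\le\kappa-1),\qquad\eta=12\kappa e^{-\ell/\sqrt\kappa}.
\]
Put $\delta=1/(40\log(3/\epsilon))\le1/24$. Condition \eqref{ell} implies that $3\sqrt\kappa\,\eta\tau\le\delta$, and so $\eta\lambda_i\le1$ for all $i$. As $0\le g\le\sqrt\kappa$ on the spectrum of $K$,
\[
\norm R_1\le\sum_i\eta\lambda_i\,(2\sqrt\kappa+\eta\lambda_i)\le3\sqrt\kappa\,\eta\tau\le\delta .
\]

The polynomial $1+p^2$ has degree at most $2\ell\le2k-1$, so Gauss quadrature is exact for it. By \eqref{phi} and \eqref{gauss},
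\[
z^TRz-\tilde q=(1+\kappa)\,r_k^TA^{-1}r_k .
\]
Proposition \ref{prop:correct} now shows that $\dist(y_S,N(0,I+R))$ is at most the right-hand side of \eqref{instance}. Adding the independent vector $p(K)z''$ and multiplying by $(1+\kappa)^{-1/2}<1$ increases neither distance. By \eqref{split}, these operations turn $N(0,I+R)$ into $\pi_K$, which proves \eqref{instance}. The bound \eqref{apriori} follows from Proposition \ref{prop:residual}, because $\lambda_1\le\tau$ and $\E\norm{Kz}^4=(\tr K^2)^2+2\tr K^4\le3\tau^4$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\emph{The output is independent of $\det O$.} This is Lemma 3.2 of \citet{Zhou}. The value of $a$ plays no role in it, because changing $a$ only rescales the products. We recall the argument. Each product $K_Ov$ can be computed from $Ov$ and $O^Tv$. Fix the random seed of the sampler. By induction, after $i$ evaluations of $O$ or $O^T$, the restriction of $O$ to a subspace $U$ of dimension at most $i$ is known, and its restriction to $U^\perp$ is conditionally a uniformly distributed isometry onto $(OU)^\perp$. As $2m<N$, the space $U^\perp$ is still nontrivial at the end, so $\det O$ is conditionally uniform on $\{\pm1\}$.

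For any measurable $\Phi$ with values in $[0,1]$, it follows that $\E[\det O\int\Phi\,d\mu_O]=0$, and therefore
\begin{equation}\label{test}
\E\,\TV(\mu_O,\pi_{K_O})\ge\left|\E\left[\det O\int\Phi\,d\pi_{K_O}\right]\right|.
\end{equation}

\emph{The test function.} For $0<r<1$,
\[
K_O+\frac{a(1-r)^2}{4r}I=\frac a{4r}(I-rO)^T(I-rO).
\]
The coefficient of $I$ on the left decreases in $r$, and it equals one at $r=\rho=\rho(a)$. Take $r=\rho N/(N+1)$, so that the coefficient is $1+t$ for some $t>0$, and let $\Phi(u)=e^{-t\norm u^2/2}$. Then
\[
\int\Phi\,d\pi_{K_O}=\frac{\det(I+K_O)^{1/2}}{\det((1+t)I+K_O)^{1/2}}=\left(\frac r\rho\right)^{N/2}\frac{\det(I-\rho O)}{\det(I-rO)}.
\]

\emph{The Haar integral.} Let $\mathsf e_i(O)$ and $\mathsf h_j(O)$ be the traces of $O$ on the exterior power $\Lambda^i\mathbb{R}^N$ and on the symmetric power $\mathrm{Sym}^j\mathbb{R}^N$. We have
\[
\det O\,\det(I-\rho O)=\det(O-\rho I)=\sum_{i=0}^N(-\rho)^{N-i}\mathsf e_i(O),\qquad
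\frac1{\det(I-rO)}=\sum_{j=0}^\infty r^j\mathsf h_j(O),
\]
and the series converges uniformly in $O$. The expectation $\E[\mathsf e_i\mathsf h_j]$ is the dimension of the space of invariants of the orthogonal group in $\Lambda^i\mathbb{R}^N\otimes\mathrm{Sym}^j\mathbb{R}^N$.

By the first fundamental theorem of invariant theory \citep{Weyl}, the invariant tensors of a given order are spanned by the products of Kronecker deltas along perfect matchings of the indices. Suppose that $i\ge2$. A matching either pairs two antisymmetric indices with each other, or pairs two of them with symmetric indices. In both cases its projection onto $\Lambda^i\otimes\mathrm{Sym}^j$ is zero. If $i\le1$ and $i+j$ is even, all matchings have the same nonzero projection. If $i+j$ is odd, there are no matchings. So $\E[\mathsf e_i\mathsf h_j]$ equals one when $i\le1$ and $i+j$ is even, and it is zero otherwise. Hence
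\[
\E\left[\det O\,\frac{\det(I-\rho O)}{\det(I-rO)}\right]=\frac{(-\rho)^N+(-\rho)^{N-1}r}{1-r^2}=\frac{(-\rho)^N}{(N+1)(1-r^2)} .
\]
Since $(r/\rho)^{N/2}\ge e^{-1/2}>1/2$, the proposition follows from \eqref{test}. \qed

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:kappa}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:square} with $\kappa=1+\tau$, $\epsilon=e^{-m^2}$, the smallest admissible $\ell$, and $k=m-\ell$. Then $\ell=\mathcal{O}(\log m)$, so $k>\ell$ for large $m$. With $j=k-2$, the bound \eqref{apriori} gives
\[
\dist(\hat u,\pi_K)\le3(2+\tau)\tau^4\left(\frac\tau{2j}\right)^{2j}+e^{-m^2}=\left(\frac\tau{2m}\right)^{2m}e^{\mathcal{O}(\log^2m)},
\]
where the implied constant depends only on $\tau$.

For the lower bound, let $N=2m+1$ and let $O$ be Haar distributed. The moment $\E(\tr O)^i$ is the dimension of the space of invariant tensors of order $i$. It is therefore zero for odd $i$ and at most $(i-1)!!$ for even $i$. Thus $\E e^{\theta\tr O}\le e^{\theta^2/2}$ for all real $\theta$, and $\Pr(\tr O<-N^{3/4})\le e^{-N^{3/2}/2}$. Take $a=2\tau/(N+N^{3/4})$ in Proposition \ref{prop:lower}. Outside this event, $\tr K_O=\frac a2(N-\tr O)\le\tau$. A sampler can be made to respect its budget on inadmissible inputs too, by stopping it and returning zero. Since $\TV\le1$,
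\begin{equation}\label{lowertrace}
\mathcal{E}_m(\tau)\ge\frac1{2N+2}\,\rho\!\left(\frac{2\tau}{N+N^{3/4}}\right)^{N}-e^{-N^{3/2}/2}.
\end{equation}
For fixed $\tau$, the value of $\rho$ here is $(1+o(1))\tau/(4m)$ and the last term is negligible. This proves the lower bound. Together the two bounds give $-\log\mathcal{E}_m(\tau)=2m\log m+\mathcal{O}(m)$, and inverting this relation gives the formula for $m^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Take $\kappa=1+c$ and $\tau=c\sum_ii^{-\gamma}$, and choose $\epsilon$, $\ell$ and $k$ as in the previous proof. We have $\rho(a_j)\le(\lambda_1\cdots\lambda_j)^{1/j}\le c(j!)^{-\gamma/j}\le c(e/j)^\gamma$. The upper bound follows from \eqref{apriori} with $j=k-2=m-\mathcal{O}(\log m)$. For the lower bound, use Proposition \ref{prop:lower} with $a=cN^{-\gamma}$, for which every $K_O$ belongs to the class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
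Put $M=(\tau L^2)^{1/3}$. The assumptions give $L=o(M)$, $M=o(\tau)$ and $\log\tau=o(L)$.

Fix $0<c<1/16$ and let $m=\lfloor c^{1/3}M\rfloor$. The argument of $\rho$ in \eqref{lowertrace} is $(1+o(1))\tau/m\to\infty$. So the first term of \eqref{lowertrace} is
\[
\exp\big(-(4+o(1))\sqrt{m^3/\tau}\big)=\exp\big(-(4\sqrt c+o(1))L\big),
\]
while the second is $o(e^{-L})$. As $4\sqrt c<1$, eventually $\mathcal{E}_m(\tau)>\epsilon$. This proves the lower bound.

For the upper bound, fix $c>1/8$ and $\alpha>0$, and let $k=\lceil c^{1/3}M\rceil$ and $j=\lceil\alpha M\rceil$. If $n\le2j$, we read off $K$ and sample exactly. Otherwise let $\Omega$ be an $n\times2j$ standard Gaussian matrix. We use Corollary 10.9 of \citet{Halko}, with target rank and oversampling both equal to $j\ge4$. It shows that, for any $n\times n$ matrix $B$ with singular values $\sigma_i(B)$, the orthogonal projector $\Pi$ onto the range of $B\Omega$ satisfies
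\[
\norm{(I-\Pi)B}\le26\,\sigma_{j+1}(B)+12\,j^{-1/2}\norm B_F
\]
except with probability at most $6e^{-j}$. For $B=K^{1/2}$, the right-hand side is at most $38\sqrt{\tau/j}$.

The Nystr\"om approximation $\hat K=K\Omega(\Omega^TK\Omega)^+\Omega^TK=K^{1/2}\Pi K^{1/2}$ costs $2j$ products. It satisfies $0\preceq\hat K\preceq K$ and, outside the exceptional event, $\norm{K-\hat K}\le1444\tau/j$. Let
\[
F=(I+\hat K)^{1/2},\qquad K'=F^{-1}(K-\hat K)F^{-1}.
\]
Then $K'\succeq0$, $\tr K'\le\tau$ and $\norm{K'}\le\norm{K-\hat K}$, and a product with $K'$ costs one product with $K$. Since $I+K'=F^{-1}AF^{-1}$, the map $F^{-1}$ sends $\pi_{K'}$ to $\pi_K$.

Run Algorithm \ref{alg} on $K'$, with $\kappa=1+1444\tau/j$ and with $\epsilon/2$ in place of $\epsilon$ in \eqref{ell}, and multiply its output by $F^{-1}$. Here $\sqrt\kappa=\mathcal{O}(M/L)$, so we can take $\ell=\mathcal{O}(M\log\tau/L)=o(M)$. By \eqref{apriori}, applied conditionally on $\Omega$, the total variation error is at most
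\[
6e^{-j}+3(1+\kappa)\tau^4\rho\!\left(\frac{2\tau}{k-2}\right)^{2(k-2)}+\frac\epsilon2 .
\]
The first term is $o(\epsilon)$. The second is $\exp(-(\sqrt{8c}+o(1))L)$, which is also $o(\epsilon)$. The number of products is $2j+k+\ell=(c^{1/3}+2\alpha+o(1))M$. Letting $c\downarrow1/8$ and $\alpha\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Write $K=A-I$ and $\rho=\rho(\kappa-1)$. Products with $A$ and with $K$ determine each other. Apply Theorem \ref{thm:square} with $\tau=n(\kappa-1)$ and $\epsilon=e^{-m^2}$, so that we can take $\ell=\mathcal{O}(\log n+\log m)=o(m)$ and $k=m-\ell$. The classical Chebyshev bound for conjugate gradients is $r_k^TA^{-1}r_k\le4\rho^{2k}z^TA^{-1}z$, and $\E(z^TA^{-1}z)^2\le\E\norm z^4\le3n^2$. So \eqref{instance} gives
\[
\dist(\hat u,\pi_K)\le42(1+\kappa)\,n\rho^{2k}+e^{-m^2}=\rho^{(2+o(1))m}.
\]
Conversely, a sampler in dimension $n$ yields one in dimension $N=2m+1$ with no larger error: pad $K$ with zeros and keep the first $N$ coordinates of the output. Proposition \ref{prop:lower} with $a=\kappa-1$ then bounds the worst-case error below by $\rho^{2m+1}/(4m+4)$.
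\end{proof}

\end{document}
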